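\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hS}{\widehat{\mathscr{S}}}
\newcommand{\Pconv}[1]{\xrightarrow[#1]{\P}}
\newcommand{\Dconv}[1]{\xrightarrow[#1]{\mathcal{D}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\DA}{DA}

\title{An elementary proof of the level and power\\ of the Olivero--Talay test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we give a short proof of a theorem of Olivero and Talay. It
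provides the asymptotic level and power of a test of the Gaussian domain of
attraction against the other stable domains of attraction.

The proof involves no continuous time process. Under the null hypothesis, a
first order expansion of the absolute value replaces the original local time
calculations. Under the alternative, one fractional moment bound covers all
the indices $0<\alpha<2$. No assumption is added to the theorem.
\end{abstract}

\tableofcontents

\section{Introduction}

This note concerns the detection of infinite moments from a sample. The
question arises, for instance, when a particle system with a singular
interaction kernel is simulated and nothing is known about the integrability
of the kernel under the limit law.

Hawkins~\cite{Hawkins} showed that finite and infinite means cannot be
distinguished without further assumptions. Olivero and Talay~\cite{OT}
therefore suppose that the observed non-degenerate random variable $X$ lies
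in the domain of attraction $\DA(\alpha)$ of a stable law of unknown index
$\alpha$, and they test
\[
\mathbf{H_0}:\ X\in\DA(2)
\qquad\text{against}\qquad
\mathbf{H_1}:\ X\in\DA(\alpha)\ \text{for some }0<\alpha<2 .
\]
Under $\mathbf{H_1}$ the second moment of $X$ is infinite.

Their statistic is inspired by the jump test of Barndorff-Nielsen and
Shephard~\cite{BNS}. Given independent copies $X_1,\dots,X_m$ of $X$, with
sample mean $\overline X_m$, form the $n$ blocks and centered block sums
\[
I_i:=\Big\{\Big\lfloor \frac{m(i-1)}n\Big\rfloor+1,\dots,
\Big\lfloor \frac{mi}n\Big\rfloor\Big\},
\qquad
D_i:=\sum_{j\in I_i}(X_j-\overline X_m),
\qquad 1\le i\le n,
\]
and set
\[
\hS_n^m:=\frac{\sum_{i=1}^{n-1}|D_i|\,|D_{i+1}|}{\sum_{i=1}^n D_i^2}.
\]
We agree that $0/0=0$; this choice does not affect the limits below. The
following is the main theorem of~\cite{OT}, where the first assertion is
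stated in the weaker form $\limsup_n\limsup_m\le q$.

\begin{thm}[Olivero and Talay]\label{thm:main}
Let $0<q<1$, let $z_{1-q/2}$ be the standard normal quantile of order
$1-q/2$, and put $\sigma_\pi^2:=1+\frac4\pi-\frac{20}{\pi^2}$. For the
rejection region
\[
C_{n,m}:=\Big\{\Big|\hS_n^m-\frac2\pi\Big|>z_{1-q/2}\,
\frac{\sigma_\pi}{\sqrt n}\Big\},
\]
the following iterated limits exist and have the indicated values:
\begin{enumerate}
\item $\lim_{n\to\infty}\lim_{m\to\infty}\P(C_{n,m})=q$ for every $X$
satisfying $\mathbf{H_0}$.
\item $\lim_{n\to\infty}\lim_{m\to\infty}\P(C_{n,m})=1$ for every $X$
satisfying $\mathbf{H_1}$.
\end{enumerate}
\end{thm}

The only earlier proof we know is that of~\cite{OT}. It starts from an
invariance principle in the Skorokhod space. Under $\mathbf{H_1}$ it treats
$\alpha<1$, $\alpha=1$ and $\alpha>1$ separately, using further stable limit
theorems and a result of Embrechts and Goldie on products of heavy tailed
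variables. Under $\mathbf{H_0}$ the main difficulty is the centering by the
sample mean, which makes all the blocks dependent. It is overcome
in~\cite{OT} by an $L^2$ comparison of the bivariations of a Brownian motion
and of its bridge. The cross terms in that comparison are bounded by means of
the It\^o--Tanaka formula, local times and an appendix of Gaussian
calculations.

The main simplification here is to make the comparison in $L^1$. The linear
part of the centering error is small by symmetry. The remainders are then
bounded one at a time, so their correlations never have to be computed.

\paragraph*{Plan of the paper:}
Section~\ref{sec:background} lists the classical facts that we use.
Section~\ref{sec:blocks} finds the limit of $\hS_n^m$ for fixed $n$.
Section~\ref{sec:test} deduces Theorem~\ref{thm:main} from two propositions
on this limit and discusses related arguments. The two propositions are
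proven in Sections~\ref{sec:consistency} and~\ref{sec:CLT}.

\section{Background on stable laws and $1$-dependent sequences}
\label{sec:background}

By definition, $X\in\DA(\alpha)$ when there are constants $\mu_k\in\R$ and
$c_k>0$ and a non-degenerate $\alpha$-stable random variable $\xi_1$ such that
\begin{equation}\label{eq:DA}
\frac{X_1+\dots+X_k-\mu_k}{c_k}\Dconv{k\to\infty}\xi_1 .
\end{equation}
For $\alpha=2$ we choose the constants so that $\xi_1$ is standard normal.

We need two properties of $\xi_1$. First, it has a density (see e.g.
Janson~\cite[Sec.~4]{Janson}). Second, if $\alpha<2$, then
\begin{equation}\label{eq:tail}
\lim_{x\to\infty}x^\alpha\,\P(|\xi_1|>x)=c\quad\text{for some }0<c<\infty
\end{equation}
(see Samorodnitsky and Taqqu~\cite[Property~1.2.15]{ST}). In particular,
$\E|\xi_1|^p<\infty$ for $0<p<\alpha$.

We also use the following case of the central limit theorem of Hoeffding and
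Robbins~\cite{HR}. A sequence $(W_i)$ is called $1$-dependent if
$(W_i)_{i\le j}$ and $(W_i)_{i\ge j+2}$ are independent for each $j$.

\begin{thm}\label{thm:HR}
If $(W_i)_{i\ge1}$ is a stationary $1$-dependent sequence of real random
variables with $\E W_1=0$ and $\E|W_1|^3<\infty$, then
\[
\frac1{\sqrt n}\sum_{i=1}^nW_i\Dconv{n\to\infty}
\mathcal N\big(0,\ \E W_1^2+2\,\E[W_1W_2]\big).
\]
\end{thm}

As usual, $U_n=O_\P(a_n)$ means that $(U_n/a_n)$ is tight, and
$U_n=o_\P(a_n)$ means that $U_n/a_n\to0$ in probability.

\section{The statistic for a fixed number of blocks}\label{sec:blocks}

For $x\in\R^n$ write $\bar x:=\frac1n\sum_{i}x_i$,
$x^\circ:=(x_i-\bar x)_{1\le i\le n}$, and
\[
B(x):=\sum_{i=1}^{n-1}|x_ix_{i+1}|,\qquad Q(x):=\sum_{i=1}^nx_i^2 .
\]
Thus $Q(x^\circ)=Q(x)-n\bar x^2$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with the
limit law in~\eqref{eq:DA}. We write $\xi:=(\xi_1,\dots,\xi_n)$, leaving the
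dependence on $n$ implicit, and define
\[
T_n:=\frac{B(\xi^\circ)}{Q(\xi^\circ)} .
\]
From now on $n\ge3$. Since $\xi$ has a density, $\xi^\circ\ne0$ a.s.

\begin{prop}\label{prop:blocks}
For fixed $n$, the statistic $\hS_n^m$ converges in law to $T_n$ as
$m\to\infty$. The law of $T_n$ has no atom.
\end{prop}

\begin{proof}
Put $k:=\lfloor m/n\rfloor$ and $\eta_j:=(X_j-\mu_k/k)/c_k$.
By~\eqref{eq:DA}, $\eta_1+\dots+\eta_k$ converges in law to $\xi_1$.

A single summand tends to $0$ in probability, by the following textbook
argument (cf.\ Feller~\cite[Sec.~XVII.1]{Feller}). Let $\varphi_k$ be the
characteristic function of $\eta_1$. As $\varphi_k^k$ converges locally
uniformly to a characteristic function, there is $\delta>0$ such that
$|\varphi_k^k-1|\le\frac12$ on $[-\delta,\delta]$ for all large $k$. On this
interval, continuity and $\varphi_k(0)=1$ give
$\varphi_k=\exp(k^{-1}\log(\varphi_k^k))$ with the principal logarithm. So
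$\varphi_k\to1$ on $[-\delta,\delta]$, which implies that $\eta_1\to0$ in
probability.

Each block has $k$ or $k+1$ elements. Hence each of the independent sums
$Y_i:=\sum_{j\in I_i}\eta_j$ converges in law to $\xi_1$, and
$(Y_1,\dots,Y_n)$ converges in law to $\xi$. Since $|I_i|/m\to1/n$,
\[
\Big(\frac{D_i}{c_k}\Big)_{i\le n}
=\Big(Y_i-\frac{|I_i|}{m}\sum_{l=1}^nY_l\Big)_{i\le n}
\Dconv{m\to\infty}\xi^\circ .
\]
The function $B/Q$ is scale invariant and continuous away from $0$, so the
first assertion follows.

Now fix $t\in\R$. If $T_n=t$, then $\xi$ is a zero of one of the polynomials
\[
P_\varepsilon(x):=\sum_{i=1}^{n-1}\varepsilon_i\,x_i^\circ x_{i+1}^\circ
-t\,Q(x^\circ),\qquad \varepsilon\in\{-1,1\}^{n-1}.
\]
With $(e_i)$ the canonical basis of $\R^n$, the values
$P_\varepsilon(e_1-e_3)=-2t$ and $P_\varepsilon(e_1-e_2)=-\varepsilon_1-2t$
are different. So each $P_\varepsilon$ is a non-zero polynomial, and its zero
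set is Lebesgue null. Therefore $\P(T_n=t)=0$.
\end{proof}

\section{Level and power of the test}\label{sec:test}

The behavior of $T_n$ for large $n$ is described by the next two
propositions. Their proofs are given in Sections~\ref{sec:consistency}
and~\ref{sec:CLT} respectively.

\begin{prop}\label{prop:stable}
If $0<\alpha<2$, then $T_n\Pconv{n\to\infty}0$.
\end{prop}

\begin{prop}\label{prop:gauss}
If $\alpha=2$, then
$\sqrt n\,\big(T_n-\frac2\pi\big)\Dconv{n\to\infty}\mathcal N(0,\sigma_\pi^2)$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:blocks}, for each $n\ge3$,
\[
\lim_{m\to\infty}\P(C_{n,m})
=\P\Big(\sqrt n\,\Big|T_n-\frac2\pi\Big|>z_{1-q/2}\,\sigma_\pi\Big).
\]
Under $\mathbf{H_0}$ the right-hand side tends to $q$ by
Proposition~\ref{prop:gauss}, since $\sigma_\pi>0$. Under $\mathbf{H_1}$ it
tends to $1$, since $|T_n-2/\pi|\to2/\pi$ in probability by
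Proposition~\ref{prop:stable}.
\end{proof}

\begin{remark}
\textbf{Related arguments in the literature:}
From~\cite{OT} we keep the general scheme, which is to let $m\to\infty$ and
then compare centered sums with uncentered ones. The elementary bound on the
numerator in~\eqref{eq:crude} and the use of the Hoeffding--Robbins theorem
also come from that paper. The central limit theorem for the uncentered
Gaussian sums is due to Barndorff-Nielsen and Shephard~\cite{BNS}.

It is a classical principle that estimating a parameter does not alter a
limit law when the mean of the statistic has zero derivative in that
parameter; see Randles~\cite{Randles}. Lemma~\ref{lem:centering} is an
instance of it, proven directly. Inequality~\eqref{eq:abs} is familiar from
least absolute deviation regression, as in Pollard~\cite{Pollard}. A similar
parity argument removes the drift in the central limit theorem of
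Barndorff-Nielsen et al.~\cite{BGJPS}.

For heavy tailed variables, the fact that products of neighbors are
negligible compared with squares is familiar from the work of Davis and
Resnick~\cite{DR} on sample correlations. For bivariations of jump processes,
see Barndorff-Nielsen, Shephard and Winkel~\cite{BSW}. We claim none of these
devices as new. Our contribution is the short proof of
Theorem~\ref{thm:main} built from them.
\end{remark}

\section{Consistency under $\mathbf{H_1}$: Proof of Prop.~\ref{prop:stable}}
\label{sec:consistency}

We compare the numerator and the denominator of $T_n$ with the largest of the
$\xi_i^2$. Set $A:=\sum_{i\le n}|\xi_i|$ and $M:=\max_{i\le n}|\xi_i|$. From
$|\bar\xi|\le A/n$ we get
\begin{equation}\label{eq:crude}
B(\xi^\circ)\le\sum_{i=1}^{n-1}\Big(|\xi_i|+\frac An\Big)
\Big(|\xi_{i+1}|+\frac An\Big)\le B(\xi)+\frac{3A^2}n,
\qquad
Q(\xi^\circ)\ge M^2-\frac{A^2}n .
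\end{equation}
It thus suffices to show that $B(\xi)/M^2$ and $A^2/(nM^2)$ tend to $0$ in
probability.

Because $\alpha<2$, we can choose $r$ such that
\[
\max\Big(1,\frac1\alpha\Big)<r<\frac12+\frac1\alpha .
\]
Then $p:=1/r$ is less than both $1$ and $\alpha$. The subadditivity of
$x\mapsto x^p$ and independence give
\[
\E A^p\le n\,\E|\xi_1|^p,\qquad \E B(\xi)^p\le n\,(\E|\xi_1|^p)^2 .
\]
By Markov's inequality, $A$ and $B(\xi)$ are $O_\P(n^r)$. As
$r<2r-1<2/\alpha$, both $B(\xi)$ and $A^2/n$ are $o_\P(n^{2/\alpha})$.

On the other hand, \eqref{eq:tail} yields, for every $x>0$,
\[
\P(M\le xn^{1/\alpha})=\big(1-\P(|\xi_1|>xn^{1/\alpha})\big)^n
\xrightarrow[n\to\infty]{}\exp(-cx^{-\alpha}).
\]
This limit tends to $0$ as $x\downarrow0$. Hence $n^{2/\alpha}/M^2=O_\P(1)$,
which completes the proof. \qed

\section{The CLT under $\mathbf{H_0}$: Proof of Prop.~\ref{prop:gauss}}
\label{sec:CLT}

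Throughout this section the $\xi_i$ are standard normal, so that
$\bar\xi\sim\mathcal N(0,1/n)$.

\subsection{A lemma on the effect of centering}

\begin{lem}\label{lem:centering}
As $n\to\infty$, $\ \E|B(\xi^\circ)-B(\xi)|=o(\sqrt n)$.
\end{lem}

\begin{proof}
For all real $u$ and $v$,
\begin{equation}\label{eq:abs}
\big|\,|u+v|-|u|-v\sgn u\,\big|\le2|v|\,\mathbf 1_{\{|u|\le|v|\}},
\end{equation}
because the left-hand side never exceeds $2|v|$ and vanishes when $|u|>|v|$.
We apply this to
\[
u_i:=\xi_i\xi_{i+1},\qquad v_i:=\bar\xi\,(\bar\xi-\xi_i-\xi_{i+1}),
\]
whose sum is $\xi_i^\circ\xi_{i+1}^\circ$. With
$g_i:=(\xi_i+\xi_{i+1})\sgn u_i$ we have
$v_i\sgn u_i=\bar\xi^{\,2}\sgn u_i-\bar\xi g_i$, and so
\begin{equation}\label{eq:three}
|B(\xi^\circ)-B(\xi)|\le n\bar\xi^{\,2}
+\Big|\bar\xi\sum_{i=1}^{n-1}g_i\Big|
+2\sum_{i=1}^{n-1}|v_i|\,\mathbf 1_{\{|u_i|\le|v_i|\}} .
\end{equation}

The first term on the right has expectation $1$.

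The variable $g_i$ changes sign when $\xi$ is replaced by $-\xi$, so it is
centered. The $g_i$ are $1$-dependent with variance $2$, whence
$\E(\sum_ig_i)^2\le6n$. By the Cauchy--Schwarz inequality, the second term has
expectation at most $\sqrt6$.

By exchangeability, all the pairs $(u_i,v_i)$ have the same law. Moreover,
\[
\|v_1\|_2\le\|\bar\xi\|_4\,\|\bar\xi-\xi_1-\xi_2\|_4\le\frac K{\sqrt n}
\]
for an absolute constant $K$. By the Cauchy--Schwarz inequality again, the
third term in~\eqref{eq:three} has expectation at most
\[
2K\sqrt n\ \P(|u_1|\le|v_1|)^{1/2}.
\]
The last probability tends to $0$, because $v_1\to0$ in probability while
$u_1=\xi_1\xi_2$ does not depend on $n$ and is a.s.\ non-zero.
\end{proof}

\subsection{Completion of the proof of Prop.~\ref{prop:gauss}}

Let $\kappa:=2/\pi$ and $W_i:=|\xi_i\xi_{i+1}|-\kappa\xi_i^2$. The sequence
$(W_i)$ is stationary and $1$-dependent, with moments of all orders. From
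$\E|\xi_1|=\sqrt\kappa$, $\E|\xi_1|^3=2\sqrt\kappa$ and $\E\xi_1^4=3$ we get
\[
\E W_1=0,\qquad \E W_1^2=1-4\kappa^2+3\kappa^2=1-\kappa^2,
\]
and, conditioning on $\xi_2$,
\[
\E[W_1W_2]=\E\big[(\sqrt\kappa\,|\xi_2|-\kappa)
(\sqrt\kappa\,|\xi_2|-\kappa\xi_2^2)\big]=\kappa-2\kappa^2 .
\]
The limit variance in Theorem~\ref{thm:HR} is therefore
$1+2\kappa-5\kappa^2=\sigma_\pi^2$.

Since $Q(\xi^\circ)=Q(\xi)-n\bar\xi^{\,2}$, we have the identity
\[
\frac{Q(\xi^\circ)}n\,\sqrt n\,(T_n-\kappa)
=\frac1{\sqrt n}\sum_{i=1}^{n-1}W_i
+\frac{B(\xi^\circ)-B(\xi)}{\sqrt n}
+\kappa\,\frac{n\bar\xi^{\,2}-\xi_n^2}{\sqrt n}.
\]
The first term on the right converges in law to $\mathcal N(0,\sigma_\pi^2)$
by Theorem~\ref{thm:HR}. The second tends to $0$ in $L^1$ by
Lemma~\ref{lem:centering}, and the third has $L^1$ norm at most
$2\kappa/\sqrt n$. Finally, $Q(\xi^\circ)/n\to1$ by the law of large numbers.
Slutsky's lemma gives the result. \qed

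\section{Conclusion}

We have obtained the Olivero--Talay theorem for every law in a stable domain
of attraction, with no symmetry or additional moment assumption and without
supposing that $n$ divides $m$. The dependence created by the sample mean is
handled by two elementary inequalities, \eqref{eq:crude} under the
alternative and~\eqref{eq:abs} under the null hypothesis.

Lemma~\ref{lem:centering} is weaker than the intermediate $L^2$ estimate
of~\cite{OT}, but it is all that the theorem requires. Like the original
result, Theorem~\ref{thm:main} concerns iterated limits. It does not settle
the question, raised in~\cite{OT}, of how to choose $n$ for a given sample
size $m$.

\end{document}
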